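# Square-Root and Cube-Root Stepsize Laws for Multi-Step Algorithms for EPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hieu proved that their Mann and Halpern multi-step proximal-like algorithms solve pseudomonotone equilibrium problems with Lipschitz-type constants $c_1,c_2$ when the stepsizes are of order $1/\max\{c_1,c_2\}$. We determine how far this bound can be enlarged when $c_1\le c_2$. Under their assumptions on the bifunction, the optimal bound lies between $1/(10\sqrt{c_1c_2})$ and $1/(2\sqrt{c_1c_2})$. Their proofs need pseudomonotonicity only with respect to the solution set. Under this weaker hypothesis, the optimal bound for the Mann algorithm has a different order: it is asymptotic to $(3/(32c_1c_2^2))^{1/3}$ as $c_2/c_1\to\infty$. The matching example is a continuous bifunction on a pyramid in $\mathbb R^3$, with a unique solution, on which the algorithm with constant parameters has a cycle of period two. The failure depends on the Mann averaging. Without it, constant stepsizes up to $1/(30\sqrt{c_1c_2})$ give weak convergence under the weaker hypothesis.

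**Keywords:** equilibrium problem, multi-step method, extragradient method, Lipschitz-type condition, Minty condition, optimal stepsize.

**AMS Subject Classification:** 65J15; 47J25; 47J20; 90C33.

## 1 Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$ and a bifunction $f:C\times C\to\mathbb R$ that vanishes on the diagonal. The equilibrium problem (EP) asks for a point $x^*\in C$ with
$$f(x^*,y)\ge 0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(f,C)$. Variational inequalities correspond to $f(x,y)=\langle Ax,y-x\rangle$.

Korpelevich's extragradient method [6] makes one predictor step before each update. It was carried over to EPs in [4, 14]. Zykina and Melen'chuk [15] inserted a second predictor step, and their scheme was developed further in [5, 9]. For EP (1.1), one iteration computes
$$y_n=\mathrm{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\quad z_n=\mathrm{prox}_{\rho_nf(y_n,\cdot)}(y_n),\quad t_n=\mathrm{prox}_{\rho_nf(z_n,\cdot)}(x_n).\tag{1.2}$$
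Anh and Hieu [1] followed (1.2) by a Mann or a Halpern step and obtained two multi-step proximal-like algorithms (MPA). For pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [8] with constants $c_1,c_2$, they proved convergence when $0\le\lambda_n\le\rho_n\le\bar\rho$, the $\rho_n$ stay away from zero, and
$$\bar\rho<\min\Big\{\frac1{6c_1},\ \frac1{4c_2},\ \frac1{2c_1+3c_2}\Big\}.\tag{1.3}$$

As in many analyses of this kind, pseudomonotonicity enters [1] only through the inequality $f(u,x^*)\le0$ for solutions $x^*$. This Minty-type property is called pseudomonotonicity with respect to the solution set. It can often replace stronger monotonicity assumptions with no change of parameters; see [7, 13].

Sharp parameter ranges were recently found for the forward-reflected-backward method [11] and the golden ratio algorithm [12], with linear examples in the plane. For an $L$-Lipschitz operator, however, every pair with $4c_1c_2=L^2$ is a pair of Lipschitz-type constants. Such examples therefore do not reveal the separate roles of $c_1$ and $c_2$. We know of no earlier result on the correct order of (1.3) when the two constants differ.

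We settle this question for $0<c_1\le c_2$, keeping the regularity assumptions of [1]. Let $\rho_P$ be the supremum of the bounds $\bar\rho$ that guarantee weak convergence of the Mann MPA for pseudomonotone bifunctions. Let $\rho_M$ be the same supremum under pseudomonotonicity with respect to the solution set. We prove that
$$\frac1{10\sqrt{c_1c_2}}\le\rho_P\le\frac1{2\sqrt{c_1c_2}},\tag{1.4}$$
$$\rho_M\ge\frac1{10\,(c_1c_2^2)^{1/3}},\qquad \lim_{c_2/c_1\to\infty}\rho_M\,(c_1c_2^2)^{1/3}=\Big(\frac3{32}\Big)^{1/3}.\tag{1.5}$$
The lower bounds also give strong convergence of the Halpern MPA.

Thus (1.3) can be enlarged by an unbounded factor under either hypothesis, and $\rho_P/\rho_M$ is itself unbounded. In particular, no argument that uses pseudomonotonicity only at solutions can prove (1.4). Our proof applies it to two nearby points on a segment issuing from $y_n$.

Section 2 collects the assumptions and basic estimates. Section 3 proves the lower bounds in (1.5), and Section 4 proves (1.4). Section 5 constructs the cycle that completes (1.5). Section 6 shows that, for a constant stepsize, the square-root order returns when the Mann step is removed.

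## 2 Preliminaries

Throughout, $0<c_1\le c_2$ and $f(x,x)=0$ on $C$. The conditions of [1] are the following.

- **(A1)** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in C$.
- **(A3)** Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- **(A4)** $EP(f,C)\neq\emptyset$.
- **(A5)** Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.

We also consider a weaker form of (A1).

- **(A1′)** $f(u,x^*)\le0$ for all $u\in C$ and $x^*\in EP(f,C)$.

Under (A3) and (A5), any $x^*\in C$ with $f(\cdot,x^*)\le0$ on $C$ is a solution. This is Minty's argument: for $u_\omega=x^*+\omega(u-x^*)$, convexity gives $0=f(u_\omega,u_\omega)\le\omega f(u_\omega,u)$, and we let $\omega\downarrow0$. If (A1′) also holds, then $EP(f,C)=\bigcap_{u\in C}\{x\in C:f(u,x)\le 0\}$ is closed and convex.

For a convex lower semicontinuous $g:C\to\mathbb R$, let $\mathrm{prox}_g(x)$ be the minimizer of $g+\frac12\|\cdot-x\|^2$ over $C$. By [2, Proposition 12.26], for $w\in C$,
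$$w=\mathrm{prox}_g(x)\iff g(u)-g(w)\ge\langle x-w,u-w\rangle,\quad\forall u\in C.\tag{2.1}$$

Both algorithms of [1] start at a point $x_0\in C$ and compute (1.2). We impose

- **(B)** $0\le\lambda_n\le\rho_n\le\bar\rho$ and $\inf_n\rho_n>0$.

**Algorithm 1 [Mann MPA].** Set $x_{n+1}=\alpha_nx_n+(1-\alpha_n)t_n$, where $\alpha_n\in(0,1)$ and $\limsup\alpha_n<1$.

**Algorithm 2 [Halpern MPA].** Set $x_{n+1}=\alpha_nx_0+(1-\alpha_n)t_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We define $\rho_P=\rho_P(c_1,c_2)$ as the supremum of all $\bar\rho$ such that (A1)–(A5) and (B) always imply weak convergence of Algorithm 1 to a solution. Replacing (A1) by (A1′) defines $\rho_M$. Clearly $\rho_M\le\rho_P$.

### Notation for one iteration

Put
$$a=2\bar\rho c_1,\qquad b=2\bar\rho c_2,\qquad s=\sqrt{ab},\qquad\kappa=\sqrt{a/b}\le1.$$
We fix $n$, drop it from the iterates, and write $F=\rho_nf$ and $\theta=\lambda_n/\rho_n\in[0,1]$. Condition (A2) gives
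$$F(u,u'')\le F(u,u')+F(u',u'')+\tfrac a2\|u-u'\|^2+\tfrac b2\|u'-u''\|^2.\tag{2.2}$$
Let $p=x-y$, $q=y-z$ and $v=t-z$, with norms $P$, $Q$ and $V$. Then $x-t=p+q-v$. Set
$$X=\langle p,q\rangle,\qquad D=\|x-t\|^2+2F(z,t),\qquad T=P^2+Q^2+V^2.$$
For $k,l\ge0$, define
$$E(k,l)=\inf_{0<\omega\le1}\tfrac12\big(ak^2/\omega+b\omega l^2\big).$$
This function is nondecreasing in each variable and satisfies
$$E(k,l)=skl\ \text{ if }l\ge\kappa k,\qquad E(k,l)\le skl+\tfrac a2k^2,\qquad E(k,l)\le\tfrac s2(k^2+l^2).\tag{2.3}$$
The equality follows by minimizing in $\omega$. For the first inequality take $\omega=1$ when $l<\kappa k$, and for the second take $\omega=\kappa$.

**Lemma 1.** *Assume (A2) and (A3). Let $u_0,u_1\in C$, $\vartheta\in[0,1]$ and $w=\mathrm{prox}_{\vartheta F(u_0,\cdot)}(u_1)$. Then, for all $u\in C$,*
$$\langle u_1-w,u-w\rangle\le\vartheta\big[F(w,u)+E(\|u_0-w\|,\|u-w\|)\big].$$

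*Proof.* Let $u_\omega=w+\omega(u-w)$ with $0<\omega\le1$. By (2.1), (2.2) and the convexity of $F(w,\cdot)$,
$$\omega\langle u_1-w,u-w\rangle\le\vartheta[F(u_0,u_\omega)-F(u_0,w)]\le\vartheta\big[\omega F(w,u)+\tfrac a2\|u_0-w\|^2+\tfrac b2\omega^2\|u-w\|^2\big].$$
Divide by $\omega$ and take the infimum. □

Applied to the two predictor steps, Lemma 1 gives, for all $u\in C$,
$$\langle p,u-y\rangle\le\theta\big[F(y,u)+E(P,\|u-y\|)\big],\tag{2.4}$$
$$\langle q,u-z\rangle\le F(z,u)+E(Q,\|u-z\|).\tag{2.5}$$
From (2.1), and then from (2.4) with $u=z$, we get
$$F(y,z)\le-Q^2,\qquad X\ge\theta\big[Q^2-E(P,Q)\big].\tag{2.6}$$
Taking $u=t$ in (2.5) and using (2.3) gives
$$D\ge\|p-v\|^2+2X+(1-a)Q^2-2sQV.\tag{2.7}$$
Finally, (2.1) for $t$ together with (A1′) gives
$$\|t-x^*\|^2\le\|x-x^*\|^2-D,\quad\forall x^*\in EP(f,C).\tag{2.8}$$

The next lemma isolates the standard limit arguments, as in [1].

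**Lemma 2.** *Assume (A1′), (A2)–(A5) and (B).*

(i) *If $\{z_{n_k}\}$ is bounded and $Q_{n_k}\to0$, then every weak cluster point of $\{z_{n_k}\}$ is a solution.*

(ii) *Suppose there is $\delta>0$ such that*
$$D_n\ge\delta T_n,\quad\forall n.\tag{2.9}$$
*Then Algorithm 1 converges weakly to a solution, and Algorithm 2 converges strongly to the projection $x^\dagger$ of $x_0$ onto $EP(f,C)$.*

*Proof.* (i) By (2.5), (2.3) and $\inf\rho_n>0$, we have $\liminf_k f(z_{n_k},u)\ge0$ for each $u\in C$. Now apply (A5).

(ii) For Algorithm 1 and any solution $x^*$, (2.8) gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\alpha_n)\delta T_n.$$
Hence $\|x_n-x^*\|$ converges and $T_n\to0$. By (i), all weak cluster points of $\{x_n\}$ are solutions. Opial's lemma (see [2]) gives weak convergence.

For Algorithm 2, put $e_n=\|x_n-x^\dagger\|^2$. By induction $e_n\le e_0$, and
$$e_{n+1}\le(1-\alpha_n)(e_n-\delta T_n)+\alpha_n\xi_n,\qquad\xi_n=2\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle.$$
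By [10, Lemma 2.6], such a sequence tends to zero provided that $\limsup_k\xi_{n_k}\le0$ whenever $\liminf_k(e_{n_k+1}-e_{n_k})\ge0$. Along such a subsequence the displayed inequality forces $T_{n_k}\to0$, so $x_{n_k+1}-z_{n_k}\to0$. By (i), the weak cluster points of $\{x_{n_k+1}\}$ are solutions. The characterization of the projection then gives $\limsup_k\xi_{n_k}\le0$. □

## 3 MPA under pseudomonotonicity with respect to the solution set

We first combine (2.7) with an estimate at a suitable point of the segment $[z,t]$.

**Lemma 3.** *Assume (A2), (A3), (B) and $s<1$. Put $\tau=(1-s)/(b+1)$ and $\eta=(1-s)\tau$. At each iteration, at least one of the following holds:*
$$D\ge\tau(P^2+V^2)+(1-a)Q^2-2sQV,\tag{3.1}$$
$$(1+\tau)D\ge\tfrac\eta2(P^2+V^2)-aP^2+(3-2a)Q^2-2sQ(P+V).\tag{3.2}$$

*Proof.* Let $u=z+\tau v\in C$, so that $u-y=\tau v-q$.

If $\langle p,u-y\rangle\le0$, then $X\ge\tau\langle p,v\rangle$. In this case (3.1) follows from (2.7) and the identity
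$$\|p-v\|^2+2\tau\langle p,v\rangle=(1-\tau)\|p-v\|^2+\tau(P^2+V^2).$$

If $\langle p,u-y\rangle>0$, the bracket in (2.4) is positive, so we may replace $\theta$ by $1$. With (2.3), this gives
$$F(y,u)\ge\tau\langle p,v\rangle-X-sP(Q+\tau V)-\tfrac a2P^2.$$
Convexity, (2.2) and (2.6) give
$$\tau F(z,t)\ge F(z,u)\ge F(y,u)+Q^2-\tfrac a2Q^2-\tfrac b2\tau^2V^2.$$
Since $D\ge2F(z,t)$, it follows that
$$\tau D\ge2\tau\langle p,v\rangle-2X-2sP(Q+\tau V)-aP^2+(2-a)Q^2-b\tau^2V^2.$$
Adding (2.7) cancels $X$. Using $\langle p,v\rangle\le PV$, we obtain
$$(1+\tau)D\ge\big[P^2-2(1-\eta)PV+(1-b\tau^2)V^2\big]-aP^2+(3-2a)Q^2-2sQ(P+V).$$
Now $b\tau^2=\eta-\tau^2\le\eta-\eta^2$, and
$$\big(1-\tfrac\eta2\big)\big(1-\tfrac{3\eta}2+\eta^2\big)-(1-\eta)^2=\tfrac34\eta^2-\tfrac12\eta^3>0.$$
Thus the square bracket is at least $\frac\eta2(P^2+V^2)$, which proves (3.2). □

**Theorem 1 [Cube-root stepsizes].** *Assume (A1′), (A2)–(A5) and (B). Suppose that*
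$$a<\tfrac12,\qquad s<1,\qquad(b+1)\Big(2a+\frac{4s^2}{3-2a}\Big)<(1-s)^2.\tag{3.3}$$
*Then Algorithm 1 converges weakly to a solution and Algorithm 2 converges strongly to $x^\dagger$. Condition (3.3) holds for $\bar\rho=K(c_1c_2^2)^{-1/3}$ in each of these cases:*

(i) *$K\le1/10$;*

(ii) *$K<(3/32)^{1/3}$ and $c_2/c_1$ exceeds a number depending only on $K$.*

*Proof.* The last inequality in (3.3) reads $\eta>2a+4s^2/(3-2a)$. Completing the square in $Q$ gives
$$(3-2a)Q^2-2sQ(P+V)\ge-\frac{2s^2}{3-2a}(P^2+V^2).$$
Hence the right side of (3.2) is a positive definite quadratic form in $(P,Q,V)$. So is the right side of (3.1), because $a<1/2$ implies
$$\frac{s^2}{1-a}\le\frac{4s^2}{3-2a}<\eta\le\tau.$$
Neither form depends on $n$. Therefore (2.9) holds and Lemma 2 applies.

For the stated $\bar\rho$ we have $a=2K(c_1/c_2)^{2/3}$, $s=2K(c_1/c_2)^{1/6}$ and $ab^2=8K^3$. The last inequality in (3.3) becomes
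$$2a+2s^2+\frac{4(s^2+8K^3)}{3-2a}<(1-s)^2.$$
In case (i), $a,s\le1/5$, the left side is less than $0.56$, and the right side is at least $0.64$. In case (ii), $a,s\to0$ as $c_2/c_1\to\infty$, and the two sides tend to $32K^3/3$ and $1$. □

## 4 MPA for pseudomonotone EPs

Lemma 3 loses its force when $Q$ is comparable to $sP$ and $ab^2$ is large. Full pseudomonotonicity gives a different estimate that covers this situation.

**Lemma 4.** *Assume (A1)–(A3) and (B), with $s=1/5$ and $b\ge4$. If $Q>2\kappa P$, then $D>Q^2/10$.*

*Proof.* Suppose that $D\le Q^2/10$. Note that $Q>0$ and $a\le1/100$.

*Step 1: the vector $v$ is close to $p$.* Let $\Gamma=\|p-v\|$. Inserting $V\le P+\Gamma$ into (2.7) gives
$$(\Gamma-Q/5)^2+2X+0.85\,Q^2\le0.4\,PQ.\tag{4.1}$$
By (2.3) and (2.6), $X\ge\min\{0,\,Q^2-PQ/5\}$.

If $Q\ge P/5$, then $X\ge0$, and (4.1) gives $Q\le P/2$ and
$$(\Gamma-Q/5)^2\le0.4PQ-0.85Q^2\le(0.24P)^2.$$
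If $Q<P/5$, then (4.1) gives
$$(\Gamma-Q/5)^2\le0.8PQ-2.85Q^2\le(0.24P)^2.$$
In both cases
$$0<Q\le P/2,\qquad\Gamma\le0.34P,\qquad X\le0.2PQ.$$
In particular $V\ge0.66P\ge Q$, and
$$\langle p,v\rangle=\tfrac12(V^2+P^2-\Gamma^2)\ge V\sqrt{P^2-\Gamma^2}\ge0.94PV.$$

Put $u=z+(Q/V)v\in[z,t]$. Then $\langle p,u-y\rangle\ge0.74PQ$, so $0.74Q\le\|u-y\|\le2Q$. The unit vector $d=(u-y)/\|u-y\|$ satisfies $\langle p,d\rangle\ge0.37P$. Every point of $[y,u]$ is within distance $Q$ of $z$.

*Step 2: a short segment on which $F$ is positive.* Let $h=\kappa Q\le\kappa P/2$. Choose an integer $j\ge0$ such that
$$l:=2^jh\in[0.4\kappa P,\ 0.8\kappa P].$$
Then $l\le0.4Q$, so the points $w_i=y+ihd$, $0\le i\le2^j$, lie on $[y,u]$. Write $y'=y+ld$ for the last of them.

We claim that $F(w_i,w_{i+1})>0$ for some $i$. Otherwise, induction with (2.2) shows that
$$F(w_i,w_{i+2^k})\le\tfrac14(a+b)(2^kh)^2$$
whenever $i+2^k\le2^j$. In particular $F(y,y')\le bl^2/2$. Put $\omega=l/(\kappa P)\in[0.4,0.8]$. Since $\langle p,y'-y\rangle>0$ and $\theta\le1$, relations (2.1) and (2.2) give
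$$0.37Pl\le F(x,y')-F(x,y)\le\tfrac a2P^2+bl^2=\frac{Pl}5\Big(\frac1{2\omega}+\omega\Big)\le0.33Pl.$$
This contradiction proves the claim.

*Step 3: use of pseudomonotonicity.* For this $i$, (A1) gives $F(w_{i+1},w_i)\le0$. By (2.2),
$$F(z,w_i)-F(z,w_{i+1})\le\tfrac a2Q^2+\tfrac b2h^2=Qh/5.$$
The convex function $F(z,\cdot)$ therefore has slope at least $-Q/5$ in direction $d$ on $[y',u]$. Also, (2.5) and $E(Q,Q)=Q^2/5$ give $F(z,y')\ge Q^2-Ql-Q^2/5$. Hence
$$F(z,u)\ge F(z,y')-\tfrac15Q(2Q-l)\ge0.4Q^2-0.8Ql\ge0.08Q^2.$$
By convexity, $F(z,t)\ge(V/Q)F(z,u)\ge0.08Q^2$. Thus $D\ge0.16Q^2$, contrary to our assumption. □

**Theorem 2 [Square-root stepsizes].** *Assume (A1)–(A5) and (B) with $\bar\rho=1/(10\sqrt{c_1c_2})$. Then Algorithm 1 converges weakly to a solution and Algorithm 2 converges strongly to $x^\dagger$. Both conclusions can fail for $\bar\rho=1/(2\sqrt{c_1c_2})$. In particular, (1.4) holds.*

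*Proof.* Here $s=1/5$, $b\ge1/5$ and $a=1/(25b)\le1/5$.

Suppose first that $b\le4$. The left side of the last inequality in (3.3) is at most
$$\frac{0.08}b+0.08+\frac{0.16}{2.6}(b+1).$$
This convex function of $b$ is below $0.64$ at $b=1/5$ and at $b=4$. So Theorem 1 applies.

Now let $b\ge4$. Then $\tau\ge\eta=0.64/(b+1)\ge12a$. We verify (2.9) in two cases.

*Case 1: $Q\le2\kappa P$.* Then $2sQ\le4aP$. The right sides of (3.1) and (3.2) are bounded below, respectively, by
$$a(12P^2-4PV+12V^2)+(1-a)Q^2\quad\text{and}\quad a(P^2-4PV+6V^2)+(3-2a)Q^2.$$
Both forms are positive definite.

*Case 2: $Q>2\kappa P$.* Lemma 4 gives $Q^2<10D$, and hence $P^2<10D/(4\kappa^2)$. With $\Gamma=\|p-v\|$, inequality (2.7) gives
$$\Gamma^2\le D+2PQ+2sQ(P+\Gamma).$$
Thus $\Gamma^2$, and therefore $V^2$, is at most a constant multiple of $D$. The constant depends only on $a$ and $b$.

Lemma 2 now gives both convergence statements.

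For the negative statement, let $C=\mathbb R$, $L=2\sqrt{c_1c_2}$ and $f(x,y)=Lx(y-x)$. Conditions (A1)–(A5) hold, and $0$ is the only solution. With $\lambda_n=\rho_n=1/L$ we get $y_n=z_n=0$ and $t_n=x_n$. Both algorithms remain at their starting point. □

*Remark 1.* The bound in Theorem 2 exceeds (1.3) once $c_2>6.25c_1$. The gain cannot in general be recovered by choosing other constants in (A2). On $C=[0,1]$, let
$$f(x,y)=f_0(x,y)-\tfrac x2(y-x)_+^2,\qquad f_0(x,y)=y-x+\tfrac12(y^2-x^2)_+.$$
This bifunction is continuous, convex in $y$, and has the sign of $y-x$, so it is pseudomonotone. The slopes of $f(x,\cdot)$ at $\xi$ lie in $[1,1+\xi]$. Hence
$$f(x,z)-f(x,y)\le f_0(y,z)\le f(y,z)+\tfrac12(z-y)^2.$$
So (A2) holds with $c_2=1/2$ and any $c_1>0$, and Theorem 2 allows every $\bar\rho$. On the other hand, the triple $(0,\frac12,1)$ forces $c_1+c_2\ge1/4$ for every admissible pair. Thus (1.3) always requires $\bar\rho<2$.

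## 5 A cycle of the Mann MPA

We now show that the exponent and the asymptotic constant in Theorem 1 are optimal for Algorithm 1.

**Theorem 3.** *Let $\alpha\in(0,1)$ and $K>((3+\alpha)/32)^{1/3}$. If $c_2/c_1$ is sufficiently large, depending on $\alpha$ and $K$, then for every $\rho\ge K(c_1c_2^2)^{-1/3}$ there are a polytope $C\subset\mathbb R^3$ and a continuous bifunction $f$ such that:*

(i) *(A1′) and (A2)–(A5) hold, and $EP(f,C)=\{0\}$;*

(ii) *Algorithm 1 with $\lambda_n=\rho_n=\rho$ and $\alpha_n=\alpha$ has an orbit of minimal period two.*

The construction starts from a bifunction $\max_G\{G(u)-G(w)\}$, the usual EP formulation of multiobjective minimization; see [3]. It satisfies the triangle inequality exactly. We add a slow rotation, and near the second predictor point we leave one nearby kink out of the maximum. This omission is paid for by $c_2$ alone.

### The construction

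We first work with $\rho=1$. Fix $\varepsilon\in(0,1/10]$ such that $(1+2\varepsilon)^4(3+\alpha)/32\le K^3$, and put
$$H=\frac1\varepsilon,\qquad\beta=\frac{1-\alpha}2,\qquad N=\frac7{\min\{\alpha,1-\alpha\}},\qquad M=\frac{4N}\varepsilon.$$
Let $\sigma>0$ and
$$r=\frac\sigma{2-\beta}=\frac{2\sigma}{3+\alpha}<\sigma.$$
All assertions below are for sufficiently small $\sigma$, and $o(1)$ refers to $\sigma\to0$ with $\alpha,\varepsilon$ fixed.

Let
$$C=\{u\in\mathbb R^3:\ |u_1|\le\varepsilon u_3,\ \ |u_2|\le r\varepsilon u_3,\ \ u_3\le H+2\varepsilon\}.$$
This pyramid is invariant under the half-turn $Su=(-u_1,-u_2,u_3)$, and its diameter stays bounded as $\sigma\to0$. It contains
$$x=(0,\beta r,H+2\varepsilon),\qquad t=(0,(\beta-1)r,H+2\varepsilon),\qquad z=(1,0,H),$$
and
$$\alpha x+(1-\alpha)t=Sx\ne x.\tag{5.1}$$
Define
$$\Delta(w)=\min\{\|w-z\|,\|w-Sz\|\},\qquad A(w)=\sigma\big(-w_2,\ w_1,\ 2\varepsilon\Delta(w)\big).$$
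The operator $A$ commutes with $S$ and is Lipschitz continuous with constant $L=(1+2\varepsilon)\sigma$.

Put $\gamma=(0,r-\sigma,0)$ and $y=z+q$, where
$$q=\mu(-\sigma,1,\nu),\qquad\mu=\frac r{1+\sigma^2},\qquad\nu=2\varepsilon\sigma\sqrt{\frac{1+\sigma^2}{1-4\varepsilon^2\sigma^2}}.$$
Then $y\in C$, $\Delta(y)=\|q\|$ and $q_3=2\varepsilon\sigma\|q\|$. With $m:=x-y-A(x)$, substitution gives
$$x-y=A(x)+m,\qquad y-z=A(y)+\gamma,\qquad x-t=A(z)+\gamma.\tag{5.2}$$
We have $m=(-1,0,2\varepsilon)+o(1)$ and $m_2=\beta r-\mu$. Consequently
$$\zeta:=\langle m-\gamma,q\rangle=\mu\big[-\sigma m_1+\beta r-\mu-r+\sigma+\nu m_3\big]=\big(1+4\varepsilon^2+o(1)\big)r\sigma.\tag{5.3}$$

Let $e=(4,4\sigma,5\varepsilon)$, and consider the affine functions
$$\begin{aligned}
\ell_0(u)&=\langle\gamma,u\rangle,\\
\ell_1(u)&=\ell_0(y)+\langle m,u-y\rangle,\\
\ell_2(u)&=\langle e,u-z\rangle,\\
\ell_3(u)&=\ell_2(Su)+3,\\
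\ell_4(u)&=2+N(\beta-u_2/r)+M(u_3-H-2\varepsilon),\\
\ell_5(u)&=-1+N(1-\beta+u_2/r)+M(u_3-H-2\varepsilon).
\end{aligned}$$
Note that $\ell_0(z)=\ell_2(z)=0$ and
$$\ell_1(u)-\ell_0(u)=\langle m-\gamma,u-z\rangle-\zeta.\tag{5.4}$$
Define the convex functions
$$g=\max\{\ell_0,\ell_1,\ell_3,\ell_4\},\qquad h_j=\max\{\ell_0,\ell_2+j,\ell_3,\ell_5\},\quad j\in[-1,1].$$
Let $\mathcal G$ consist of $g$, $g\circ S$, and all $h_j$ and $h_j\circ S$. Put
$$d(w,u)=\max_{G\in\mathcal G}\{G(u)-G(w)\}.$$

We modify $d$ for $w$ in $W=\{w\in C:\|w-z\|\le\sigma^3\}$ and in $SW$. For $w\in W$, let $\chi(w)=1-\|w-z\|/\sigma^3$ and $j(w)=\ell_0(w)-\ell_2(w)$, and set
$$\varphi(w,u)=(1-\chi(w))\,d(w,u)+\chi(w)\big[h_{j(w)}(u)-h_{j(w)}(w)\big].$$
For $w\in SW$, set $\varphi(w,u)=\varphi(Sw,Su)$. For all other $w\in C$, set $\varphi(w,u)=d(w,u)$. Finally, let
$$f(w,u)=\langle A(w),u-w\rangle+\varphi(w,u).\tag{5.5}$$
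This bifunction is continuous, vanishes on the diagonal, and satisfies $f(Sw,Su)=f(w,u)$. Each $f(w,\cdot)$ is the restriction of a finite convex function on $\mathbb R^3$. So (A3) and (A5) hold.

### Verification

Let $U=\{u\in C:\|u-z\|\le\varepsilon\}$. This set contains $W$ and $y$.

**Lemma 5.**

(i) *$-1\le G\le3N$ on $C$ for every $G\in\mathcal G$.*

(ii) *On $U$, we have $g=\max\{\ell_0,\ell_1\}$, $h_j=\max\{\ell_0,\ell_2+j\}$ and $g\circ S=h_j\circ S=\ell_2+3$.*

(iii) *$g(x)=2$, every other $G\in\mathcal G$ satisfies $G(x)\ge6$, and $h_0(t)=\ell_0(t)$.*

*Proof.* Uniformly on $C$,
$$\ell_0=o(1),\qquad\ell_1=1-u_1+2\varepsilon(u_3-H)+o(1),\qquad\ell_2=4(u_1-1)+5\varepsilon(u_3-H)+o(1).$$
On $C$ we also have $|u_1|\le1.02$ and $|u_2|/r\le1.02$. Since $N\ge14$,
$$\max\{\ell_4,\ell_5\}\le3N+M(u_3-H-2\varepsilon).$$
These estimates prove (i).

For $u\in U$ they give
$$|\ell_1(u)|\le0.2,\qquad\ell_1(Su)\le2.2,\qquad|\ell_2(u)|\le0.5,\qquad\ell_2(Su)\le-7.5.$$
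Thus $\ell_3(u)\le-4.5$ and $\ell_3(Su)\ge2.5$. Moreover $\ell_4,\ell_5\le-N$ on $U\cup SU$. This proves (ii).

At $x$ and $t$ we have $\ell_1\le1.1$, $\ell_2\le-3.8$ and $\ell_3\le-0.8$. Part (iii) now follows from
$$\ell_4(x)=2,\qquad\ell_4(Sx)=2+(1-\alpha)N,$$
$$\ell_5(x)=N-1,\qquad\ell_5(Sx)=\alpha N-1,\qquad\ell_5(t)=-1.\qquad\square$$

**Lemma 6.** *We have $y=\mathrm{prox}_{f(x,\cdot)}(x)$, $z=\mathrm{prox}_{f(y,\cdot)}(y)$ and $t=\mathrm{prox}_{f(z,\cdot)}(x)$.*

*Proof.* By (2.1) and (5.2), it suffices to show that
$$m\in\partial\varphi(x,\cdot)(y),\qquad\gamma\in\partial\varphi(y,\cdot)(z),\qquad\gamma\in\partial\varphi(z,\cdot)(t).$$
The points $x,y$ lie outside $W\cup SW$, so $\varphi=d$ in the first two inclusions.

By Lemma 5, $g(y)=\ell_0(y)=\ell_1(y)$ and $g(y)-g(x)=-2+o(1)$. Every other member of $\mathcal G$ has $G(y)-G(x)\le-3+o(1)$, uniformly in $G$. So $d(x,y)=\ell_1(y)-g(x)$, and
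$$d(x,u)\ge\ell_1(u)-g(x)=d(x,y)+\langle m,u-y\rangle.$$

By (5.3) and (5.4), $g(z)=\ell_0(z)$. From $y$ to $z$, the functions $g$ and $\ell_0$ both change by $(\sigma-r)\mu>0$, while $\ell_2$ changes by $-5\varepsilon\mu\nu<0$. Lemma 5(ii) therefore gives $d(y,z)=g(z)-g(y)$, and
$$d(y,u)\ge\ell_0(u)-g(y)=d(y,z)+\langle\gamma,u-z\rangle.$$

Finally, $\varphi(z,\cdot)=h_0\ge\ell_0$, with equality at $t$ by Lemma 5(iii). □

**Lemma 7.** *The bifunction (5.5) satisfies (A2) with the constants*
$$\hat c_1=r\sigma^3,\qquad\hat c_2=\frac{(1+2\varepsilon)^2}{4r\sigma}.$$

*Proof.* Let $w',w,u\in C$. We have $d(w',u)-d(w',w)\le d(w,u)$, and $G(u)-G(w)\le d(w,u)$ for each $G\in\mathcal G$. Hence $\varphi(w',u)-\varphi(w',w)\le d(w,u)$. Writing $R=d(w,u)-\varphi(w,u)\ge0$, we get
$$f(w',u)-f(w',w)-f(w,u)\le L\|w'-w\|\|u-w\|+R.\tag{5.6}$$
If $R=0$, the result follows from $L^2=4\hat c_1\hat c_2$.

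Suppose that $R>0$. By symmetry we may assume $w\in W$. For small $\sigma$ we have $L\operatorname{diam}C\le\varepsilon$.

*Case 1: $u\in U$.* By the choice of $j(w)$ and Lemma 5(ii),
$$h_{j(w)}(u)-h_{j(w)}(w)=\max\{\langle\gamma,u-w\rangle,\langle e,u-w\rangle\}.$$
This is at least $G(u)-G(w)$ for every $G\in\mathcal G$ other than $g$. For $g$ we have
$$g(u)-g(w)\le\langle\gamma,u-w\rangle+(\ell_1(u)-\ell_0(u))_+.$$
Since $R>0$, relations (5.4) and (5.3) give
$$R\le\ell_1(u)-\ell_0(u)\le\|m-\gamma\|(\|u-w\|+\sigma^3)-\zeta\le(1+\varepsilon)\|u-w\|-r\sigma.$$
Here we used $\|m-\gamma\|\to\sqrt{1+4\varepsilon^2}<1+\varepsilon$. The right side of (5.6) is therefore at most
$$(1+2\varepsilon)\|u-w\|-r\sigma\le\hat c_2\|u-w\|^2.$$

*Case 2: $u\notin U$.* Then $\|u-w\|\ge\varepsilon/2$. By Lemma 5(i), the right side of (5.6) is at most $\varepsilon\operatorname{diam}C+6N+2$. This is less than $\hat c_2\varepsilon^2/4$ for small $\sigma$, because $\hat c_2\to\infty$. □

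**Lemma 8.** *We have $f(w,0)\le0$ for all $w\in C$, and $EP(f,C)=\{0\}$.*

*Proof.* Each of $\ell_1,\dots,\ell_5$, and each of their compositions with $S$, has a gradient $\xi$ satisfying $\xi_3\ge\varepsilon(|\xi_1|+r|\xi_2|)$. Such a function attains its minimum over $C$ at $0$. The two remaining pieces, $\ell_0$ and $\ell_0\circ S$, change by at most $\sigma|w_2|$ between $w$ and $0$. Thus $\varphi(w,0)\le d(w,0)\le\sigma|w_2|$, and
$$f(w,0)\le\sigma\big(|w_2|-2\varepsilon\Delta(w)w_3\big).$$
If $\Delta(w)\ge r$, then $|w_2|\le r\varepsilon w_3\le\varepsilon\Delta(w)w_3$. If $\Delta(w)<r$, then $\varepsilon w_3\ge2/3$ and $|w_2|\le\Delta(w)\le\frac32\varepsilon\Delta(w)w_3$. In both cases
$$f(w,0)\le-\tfrac12\varepsilon\sigma\Delta(w)w_3\le0.$$
By the Minty argument of Section 2, $0$ is a solution. The same inequality excludes every other point except $z$ and $Sz$. These two are excluded by
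$$f(Sz,St)=f(z,t)=\langle A(z)+\gamma,t-z\rangle=(\beta-1)r^2<0.\qquad\square$$

*Proof of Theorem 3.* By Lemma 6, (5.1) and symmetry, Algorithm 1 with unit stepsizes and $\alpha_n=\alpha$ has the orbit $x,Sx,x,Sx,\dots$ The constants of Lemma 7 satisfy
$$\hat c_1\hat c_2^{\,2}=(1+2\varepsilon)^4\,\frac{3+\alpha}{32}\le K^3,$$
and $\hat c_2/\hat c_1$ is a fixed positive multiple of $\sigma^{-6}$.

Given a sufficiently large ratio $c_2/c_1$, choose $\sigma$ so that $\hat c_2/\hat c_1=c_2/c_1$. Since $\rho^3c_1c_2^2\ge K^3$, we have $\hat c_i\le\rho c_i$ for $i=1,2$. Hence $f/\rho$ satisfies (A2) with the constants $c_1,c_2$. By Lemma 8 it satisfies (i), and with stepsize $\rho$ it generates the same orbit. □

**Corollary 1.** *Relation (1.5) holds. Moreover, $\rho_P/\rho_M$ is of exact order $(c_2/c_1)^{1/6}$ as $c_2/c_1\to\infty$.*

*Proof.* Theorem 1 gives the first inequality in (1.5) and shows that the lower limit is at least $(3/32)^{1/3}$. By Theorem 3, the upper limit is at most $((3+\alpha)/32)^{1/3}$ for every $\alpha\in(0,1)$. Let $\alpha\downarrow0$. The last assertion follows from (1.4). □

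## 6 MPA without averaging

If $x_{n+1}=t_n$, the new iterate is itself a proximal point. Lemma 1 then bounds the length of the next predictor step, and this rules out the behavior of Section 5.

**Theorem 4.** *Assume (A1′) and (A2)–(A5). Let $\rho_n=\rho$ with $0<\rho\le1/(30\sqrt{c_1c_2})$, let $0\le\lambda_n\le\rho$, and set $x_{n+1}=t_n$ in (1.2). Then $\{x_n\}$ converges weakly to a solution.*

*Proof.* Take $\bar\rho=\rho$, so that $s\le1/15$. Write $y_+=y_{n+1}$ and $P_+=\|t-y_+\|$. By (2.1), $F(t,y_+)\le-P_+^2$. Lemma 1, applied to $t$, gives
$$\langle x-t,y_+-t\rangle\le-P_+^2+\tfrac s2(V^2+P_+^2).$$
By Young's inequality,
$$(1-s)P_+^2\le\|x-t\|^2+sV^2.\tag{6.1}$$
Also, (2.3), (2.5) and (2.6) give
$$D\ge\|x-t\|^2+2\langle q,v\rangle-s(Q^2+V^2),\qquad2X\ge-sP^2.$$

For a solution $x^*$, put $\Phi_n=\|x_n-x^*\|^2+\frac{1-s}3P_n^2$. By (2.8) and (6.1),
$$\Phi_n-\Phi_{n+1}\ge\tfrac23\|x-t\|^2+2\langle q,v\rangle-sQ^2-\tfrac{4s}3V^2+\tfrac{1-s}3P^2.$$
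With $\Gamma=\|v-p\|$, we have $V^2\le2P^2+2\Gamma^2$ and
$$\tfrac23\|x-t\|^2+2\langle q,v\rangle=\tfrac23\big(Q^2+\Gamma^2+\langle q,v-p\rangle\big)+2X\ge\tfrac13(Q^2+\Gamma^2)-sP^2.$$
It follows that
$$\Phi_n-\Phi_{n+1}\ge\big(\tfrac13-4s\big)P^2+\big(\tfrac13-s\big)Q^2+\big(\tfrac13-\tfrac{8s}3\big)\Gamma^2.$$
All three coefficients are positive. Hence $T_n\to0$, and $\|x_n-x^*\|$ converges for every solution $x^*$. Lemma 2(i) and Opial's lemma complete the proof. □

**Corollary 2.** *For every $\alpha\in(0,1)$ there are an EP in $\mathbb R^3$ satisfying (A1′) and (A2)–(A5), and constant stepsizes $\lambda_n=\rho_n=\rho$, such that the iteration $x_{n+1}=t_n$ converges to the unique solution from every starting point, whereas $x_{n+1}=\alpha x_n+(1-\alpha)t_n$ has a cycle of period two.*

*Proof.* Apply Theorem 3 with $K=1/2$ and $\rho=\frac12(c_1c_2^2)^{-1/3}$. If also $c_2/c_1\ge15^6$, then $\rho\le1/(30\sqrt{c_1c_2})$ and Theorem 4 applies. □

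*Remark 2.* The failure also needs both predictor steps. If $\lambda_n=0$, then (1.2) is the classical extragradient step and $p=0$. Relations (2.5) and (2.3) then give $D\ge(1-s)(Q^2+V^2)$. So Lemma 2 applies under (A1′) whenever $s<1$.

## 7 Conclusions

For $c_1\le c_2$, the stepsize bound of [1] has order $1/c_2$. The optimal order for the Mann MPA is $(c_1c_2)^{-1/2}$ for pseudomonotone bifunctions. Under pseudomonotonicity with respect to the solution set it is $(c_1c_2^2)^{-1/3}$, with asymptotic constant $(3/32)^{1/3}$. The two hypotheses, which are interchangeable in the original convergence proof, thus lead to different stepsize ranges.

We have not determined the best constant in (1.4) or treated the case $c_1>c_2$. Whether the cube-root order is also necessary for the Halpern MPA under (A1′) is left open.

## References

[1] P.N. Anh and D.V. Hieu. Multi-step algorithms for solving EPs. *Math. Model. Anal.*, **23**(3):453–472, 2018.

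[2] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[3] G. Bigi, M. Castellani, M. Pappalardo and M. Passacantando. Existence and solution methods for equilibria. *European J. Oper. Res.*, **227**:1–11, 2013.

[4] S.D. Flåm and A.S. Antipin. Equilibrium programming using proximal-like algorithms. *Math. Program.*, **78**(1):29–41, 1996.

[5] D.V. Hieu, D.X. Son, P.K. Anh and L.D. Muu. A two-step extragradient-viscosity method for variational inequalities and fixed point problems. *Acta Math. Vietnam.*, **44**(2):531–552, 2019.

[6] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, **12**(4):747–756, 1976.

[7] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.*, **184**:383–410, 2020.

[8] G. Mastroeni. On auxiliary principle for equilibrium problems. *Pubblicazioni del Dipartimento di Matematica dell'Università di Pisa*, **3**:1244–1258, 2000.

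[9] T.P.D. Nguyen, J.J. Strodiot, T.T.V. Nguyen and V.H. Nguyen. A family of extragradient methods for solving equilibrium problems. *J. Ind. Manag. Optim.*, **11**(2):619–630, 2015.

[10] S. Saejung and P. Yotkaew. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.*, **75**:742–750, 2012.

[11] Y. Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.

[12] S. Soe, M.K. Tam and V. Vetrivel. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.

[13] M.V. Solodov and B.F. Svaiter. A new projection method for variational inequality problems. *SIAM J. Control Optim.*, **37**(3):765–776, 1999.

[14] D.Q. Tran, M.L. Dung and V.H. Nguyen. Extragradient algorithms extended to equilibrium problems. *Optimization*, **57**(6):749–776, 2008.

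[15] A.V. Zykina and N.V. Melen'chuk. A two-step extragradient method for variational inequalities. *Russian Math.*, **54**(9):71–73, 2010.
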